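# Cournot Implementations of Cooperative Games and the Non-Emptiness of the γ-Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan (2024) shows that every superadditive characteristic function form game arises from Nash play among coalitions in some normal-form game. This paper asks which games arise when the underlying game must be Cournot competition. Firms have convex costs, play pure strategies in finitely many independent markets with smooth downward-sloping demand, and may pay or receive lump sums. We prove that a characteristic function form game is a limit of games implemented in this way if and only if its core is non-empty. Necessity follows from a general existence theorem: the γ-core is non-empty, with or without side payments, in every continuous aggregative game with negative spillovers and incomplete crowding out. The theorem requires no symmetry and, in the Cournot case, no restriction on the curvature of demand. For concave demand, we also show that the γ-expectation is the only fixed expectation rule that always gives a non-empty core, and we characterize the limits of implementable three-player games with externalities.

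## 1. Introduction

A worth function summarizes a strategic situation, and a theory of that situation should tell us which worth functions can occur. For competitive exchange the answer is classical. Shapley and Shubik (1969) proved that the games generated by markets with concave utilities are exactly the totally balanced games, those in which every subgame has a non-empty core. This paper provides a counterpart for oligopoly.

We follow the convention of Chan (2024). Given a partition of the players, each coalition maximizes its joint payoff, and its worth is what it earns in a Nash equilibrium among the coalitions. Chan proves that all strictly superadditive partition functions and all superadditive characteristic functions are obtained in this way, using games in which players name the coalitions they wish to join. He then turns to Cournot competition with linear demand and constant marginal costs. There he studies the γ-core, in which a deviating cartel expects the remaining firms to act alone (Hart and Kurz, 1983; Chander and Tulkens, 1997). Together, the two halves of his paper raise a question: which cooperative games can Cournot competition itself implement?

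Superadditivity is not the answer, since mergers can be unprofitable (Salant, Switzer and Reynolds, 1983). The natural candidate for a general restriction is non-emptiness of the γ-core, but this has been established one model at a time. Chander and Tulkens (1997) and Helm (2001) treat pollution games with convex damages. Funaki and Yamato (1999) and Stamatopoulos (2016) treat symmetric players. Lardon (2012) treats oligopolies with linear costs, and oligopolies in which each profit is concave in the whole output profile, a hypothesis that fails under linear demand. Chander (2010, 2020) studies oligopolies under curvature assumptions. Closest to our existence theorem is Stamatopoulos (2020), who proves balancedness for a class of asymmetric aggregative games under monotonicity assumptions on payoffs. We know of no earlier result covering arbitrary demand curvature with unequal convex costs, and of no converse.

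We first prove that the γ-core is non-empty in every aggregative game satisfying two conditions (Theorem 1). Raising one's action never helps the other players, and no player fully offsets an increase by the others. When payoffs are strictly quasi-concave in own actions, the second condition says that best replies have slopes above $-1$. In Cournot markets it follows from convex costs and a negative slope of demand. One allocation resists all pure equilibria at once, and the argument extends to coalitions that cannot make side payments (Theorem 2).

The proof does not use balanced collections. Roughly, each player receives what it would earn as a free rider at a common reference level of the aggregate. The use of a common reference level is borrowed from the egalitarian-equivalent cost sharing of Moulin (1987). Treating a best responder's payoff as a function of the aggregate is standard in oligopoly theory (Nocke and Schutz, 2018; Anderson, Erkal and Piccinin, 2020).

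We then prove that there is no other restriction. Allowing several independent markets and lump sums, a characteristic function form game is a limit of Cournot-implementable games exactly when its core is non-empty (Theorem 3). Thus competitive markets correspond to totally balanced games, and Cournot markets correspond, in the limit, to balanced games. For three firms and concave demand, the characterization extends to games with externalities (Theorem 4). The paper closes by showing that every other fixed expectation about outsiders gives an empty core in some market with concave demand (Theorem 5).

## 2. Preliminaries

### 2.1 Notation and Definitions for Aggregative Games and Cournot Markets

Let $N=\{1,\dots,n\}$ with $n\ge2$. Coalitions are non-empty subsets of $N$. For $y\in\mathbb R^N$ we write $y(S)=\sum_{i\in S}y_i$, and inequalities between vectors hold coordinatewise. We put $t^+=\max(t,0)$. All strategies and equilibria are pure.

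**Definition 1: Composite Games (Chan, 2024)**

Given a normal-form game $\Gamma=(N,(X_i),(u_i))$ and a partition $\pi$ of $N$, the *composite game* $\Gamma_\pi$ has the blocks $T\in\pi$ as players. Block $T$ chooses from $\times_{i\in T}X_i$ and receives $u_T=\sum_{i\in T}u_i$.

A profile is an *equilibrium without side payments* for $\pi$ if no block has a joint deviation that benefits one of its members and harms none of them (compare Ichiishi, 1981; Ray and Vohra, 1997). Every Nash equilibrium of $\Gamma_\pi$ has this property.

**Definition 2: Regular Aggregative Games**

A game is *aggregative* if each $X_i$ is a compact interval and $u_i(x)=U_i(x_i,Z_i)$, where $Z_i=\sum_{j\ne i}x_j$ and $U_i$ is continuous. An action $\xi\in X_i$ is *restrained against* $Z$ if no lower action gives player $i$ a strictly higher payoff against $Z$. The game is *regular* if the following hold for every player.

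- **(A1) Negative spillovers.** $U_i(\xi,Z)$ is non-increasing in $Z$.
- **(A2) Incomplete crowding out.** If $\xi$ is restrained against $Z$, and $\xi'$ is a best reply to some $Z'>Z$, then $Z'+\xi'>Z+\xi$.

If $U_i(\cdot,Z)$ is strictly quasi-concave with maximizer $\beta_i(Z)$, the restrained actions are those at or below $\beta_i(Z)$. In that case (A2) says exactly that $Z+\beta_i(Z)$ is strictly increasing. Games with positive spillovers are handled by reversing the sign of all actions.

**Definition 3: Cournot Markets and Industries**

In a *Cournot market*, firm $i$ chooses $q_i\in[0,\kappa_i]$ and earns $q_iP(Q)-C_i(q_i)$, where $Q=q(N)$. Each $C_i$ is continuous, non-decreasing and convex, and $P$ is continuously differentiable with $P'<0$. The market is *concave* if $P$ is concave.

A *Cournot industry* consists of finitely many markets and a lump sum $\ell_i\in\mathbb R$ for each firm. A firm chooses an output in every market and receives the sum of its profits plus $\ell_i$. The industry is *concave* if all its markets are.

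The lump sums play the role of zero-normalization. The sign of $P$ is immaterial, because adding one constant to the price and to all marginal costs changes no payoff.

The next lemma shows that every Cournot market is regular. It is a version of the familiar monotonicity of total output in rivals' output (see Amir and Lambson, 2000).

**Lemma 1:** *Consider an aggregative game with $X_i\subset[0,\infty)$ and*
$$U_i(\xi,Z)=\xi P_i(\xi+Z)-D_i(\xi+Z)-C_i(\xi).$$
*Suppose that $P_i$ and $D_i$ are continuously differentiable with $P_i'\le0\le D_i'$, and that $C_i$ is continuous and convex. If, for each $i$, either $P_i'<0$ everywhere or $C_i$ is strictly convex, then the game is regular.*

**Proof:** (A1) is immediate. Suppose (A2) fails for some player, whose subscript we drop. Put $Q=Z+\xi$, $Q'=Z'+\xi'$ and $d=Q-Q'\ge0$. Then $\xi-d-\xi'=Z'-Z>0$.

Suppose $d>0$. Both $\xi-d$ and $\xi'+d$ lie between $\xi'$ and $\xi$, so they are feasible. Adding $U(\xi,Z)\ge U(\xi-d,Z)$ to $U(\xi',Z')\ge U(\xi'+d,Z')$ gives
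$$(\xi-d-\xi')\big(P(Q)-P(Q')\big)\ \ge\ \big[C(\xi)-C(\xi-d)\big]-\big[C(\xi'+d)-C(\xi')\big].$$

Suppose instead that $d=0$. The left derivative of $U(\cdot,Z)$ at $\xi$ is non-negative, and the right derivative of $U(\cdot,Z')$ at $\xi'$ is non-positive. Subtracting gives
$$(\xi-\xi')P'(Q)\ \ge\ C'_-(\xi)-C'_+(\xi').$$

In each display the left side is at most zero, the right side is at least zero, and at least one side is non-zero. This is a contradiction. ∎

Call a profile *restrained* if every player's action is restrained against the total of the others.

**Lemma 2:** *In a regular aggregative game:*

*(a) Every equilibrium of a composite game, and every equilibrium without side payments, is restrained.*

*(b) If player $j$ plays a best reply at $x$, and $x'$ is a restrained profile with $x'(N)\ge x(N)$, then $u_j(x)\ge u_j(x')$.*

**Proof:** (a) By (A1), a reduction in one player's action harms none of its partners. So it cannot benefit that player.

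(b) Let $Z_j$ and $Z_j'$ be the totals of the other players at $x$ and $x'$. If $Z_j>Z_j'$, then (A2) gives $x(N)>x'(N)$. Hence $Z_j\le Z_j'$, and
$$u_j(x)\ge U_j(x_j',Z_j)\ge U_j(x_j',Z_j')=u_j(x').\qquad∎$$

We also need some standard properties of concave markets (compare Szidarovszky and Yakowitz, 1977; Farrell and Shapiro, 1990). Since our costs have kinks, we include a proof.

**Lemma 3:** *In a concave market, every composite game has an equilibrium, and each block's profit is the same in all its equilibria. A merger among other blocks weakly raises that profit.*

**Proof:** See Appendix A.

### 2.2 Notation and Definitions for Worth Functions

A *partition function* assigns a worth $v(S,\pi)$ to every partition $\pi$ and block $S\in\pi$. It is a *characteristic function* if $v(S,\pi)=v(S)$ does not depend on $\pi$. We identify a vector $y$ with the additive game $S\mapsto y(S)$. We write $\mathbf 1_S$ for the characteristic function that gives one to $S$ and zero to every other coalition.

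The *core* of a characteristic function $v$ is the set of vectors $y$ with $y(N)=v(N)$ and $y(S)\ge v(S)$ for all $S$. The game is *balanced* if its core is non-empty. Balanced games form a closed set, since core allocations of a convergent sequence of games are bounded.

For a partition function $v$, let $v^\gamma(S)$ be the worth of $S$ when all other players are singletons. The *γ-core* of $v$ is the core of $v^\gamma$.

**Definition 4: Cournot Implementability**

An industry *implements* a partition function $v$ if every composite game $\Gamma_\pi$ has an equilibrium and each of its equilibria pays $v(S,\pi)$ to every $S\in\pi$. A partition function is *virtually implementable* by a class of industries if it is a limit of partition functions implemented by members of that class.

The first notion is Chan's, and the word "virtually" is borrowed from Abreu and Sen (1991). Note that the approximation must hold at every partition.

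By Lemma 3, each concave industry implements some partition function. Let $\mathcal C$ be the set of these functions and $\overline{\mathcal C}$ its closure. We can scale prices, costs and lump sums by a positive constant, and we can place two industries side by side. Hence $\mathcal C$ and $\overline{\mathcal C}$ are convex cones containing all additive games.

We will use the fact that a convex subset of a Euclidean space contains the interior of its closure (Rockafellar, 1970, Theorem 6.3).

## 3. Example Implementations by Bottleneck Markets

All our implementations are assembled from one kind of market. The price is nearly constant until output comes within one unit of total capacity, and then it falls steeply. Someone must therefore leave one unit idle.

Firm $i$ has size $k_i$ and earns the margin $m_i$ on its last unit. A cartel's gain from supporting the price is proportional to its size, and its loss is the margin it gives up. So the burden falls on the firms with the highest ratio of cartel size to margin. The construction combines Nash's (1953) device of smoothing a hard constraint with Olson's (1965) observation that large members bear the cost of a collective good.

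Formally, fix $k\in[0,\infty)^N$ and $m\in(0,1]^N$. Given $\pi$, let $T_i$ be the block containing $i$, and call $k(T_i)/m_i$ the *index* of firm $i$. Let $J(\pi)$ be the set of firms with the largest index.

**Lemma 4:** *There are probability vectors $r^\pi$ on $N$, with $r^\pi$ supported on $J(\pi)$, such that*
$$w(T,\pi)=-\sum_{i\in T}m_ir_i^\pi \tag{1}$$
*is virtually implementable by concave industries with a single market.*

**Proof:** See Appendix B.

**Example 1 (A Loss for Exactly One Coalition):**

Fix $S\ne N$, a firm $j_0\notin S$ and $\varepsilon\in(0,1)$. Give each member of $S$ size $1$ and margin $1$. Give each outsider margin $\varepsilon$. Firm $j_0$ has size $\varepsilon(|S|-\tfrac12)$, and the other outsiders have size zero.

If $S\in\pi$, each member of $S$ has index $|S|$, and each outsider has index at most $|S|-\tfrac12$. So $J(\pi)=S$. Block $S$ has worth $-1$ and every other block has worth zero.

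If $S\notin\pi$, take any $i\in S$. When $T_i$ contains an outsider, that outsider's index is $1/\varepsilon$ times the positive index of $i$. Otherwise $T_i$ is a proper subset of $S$, so the index of $i$ is at most $|S|-1$, which is below that of $j_0$. In both cases $i\notin J(\pi)$. Thus every worth at $\pi$ lies in $[-\varepsilon,0]$.

Letting $\varepsilon\to0$, we obtain
$$-\mathbf 1_S\in\overline{\mathcal C}\quad\text{for every } S\ne N. \tag{2}$$

**Example 2 (A Merger That Transfers Profit to an Outsider):**

Take distinct firms $i,i',j$. Let $k_i=k_{i'}=2$ and $k_j=3$, let all other sizes be zero, and let all margins be one. If $i$ and $i'$ share a block that excludes $j$, then $J(\pi)$ is that block. Otherwise $J(\pi)$ is the block of $j$. The block $J(\pi)$ has worth $-1$ and all others have worth zero.

For $n=3$, write $\pi_j=\{\{j\},N\setminus\{j\}\}$. Adding a lump sum of one for firm $j$ gives a game $\tau_j\in\overline{\mathcal C}$. At $\pi_j$ it pays $1$ to $\{j\}$ and $-1$ to $N\setminus\{j\}$, and it is zero elsewhere.

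**Example 3 (A Loss That Any Merger Removes):**

Let $n=3$. Give firm $j$ size $3$ and margin $1$, and give each other firm size $2\varepsilon$ and margin $\varepsilon<1$. When all firms are separate, the indices are $3,2,2$, so $j$ bears the loss. At $\pi_j$ the other two firms have index $4$. Whenever $j$ has a partner, the partner's index exceeds its own.

Letting $\varepsilon\to0$ gives a game $\rho_j\in\overline{\mathcal C}$ that pays $-1$ to $\{j\}$ at the finest partition and is zero elsewhere.

## 4. Theorems on the γ-Core and the Existence of Cournot Implementations

Both existence theorems rest on the following lemma. It places the payoffs of all best responders, across all restrained profiles, on a single monotone path.

**Lemma 5:** *For every regular aggregative game there is a continuous, coordinatewise non-decreasing path $\phi:\mathbb R\to\mathbb R^N$ with the following properties.*

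*(a) $\sum_i\phi_i(t)=t$, and every coordinate tends to $-\infty$ as $t\to-\infty$.*

*(b) For each restrained profile $x$ there is a $t$ such that $u(x)\le\phi(t)$, with equality in the coordinate of every player who plays a best reply at $x$.*

**Proof:** A profile that maximizes total payoff is restrained by Lemma 2(a), so restrained profiles exist. For each restrained $x$, define
$$e_i(x)=\sup\{u_i(x') : x' \text{ is restrained and } x'(N)\ge x(N)\}.$$
Then $u(x)\le e(x)$. By Lemma 2(b), $e_j(x)=u_j(x)$ whenever $j$ plays a best reply at $x$.

Every coordinate of $e(x)$ is a non-increasing function of the single number $x(N)$. Hence any two of the vectors $e(x)$ are comparable. Their closure $E$ is compact, and any two of its points are again comparable. In particular, distinct points of $E$ have distinct coordinate sums.

Set $\phi(z(N))=z$ for $z\in E$. This defines $\phi$ on a compact subset of $\mathbb R$. Interpolate linearly across the gaps of that subset, and extend beyond its ends with slope $1/n$ in every coordinate. The resulting path is non-decreasing and satisfies (a). It is continuous because each coordinate changes by no more than $t$ does. Property (b) holds with $t=\sum_ie_i(x)$. ∎

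**Theorem 1:** *Let $\Gamma$ be a regular aggregative game with maximal total payoff $V$. There is a vector $y$ with $y(N)=V$ such that*
$$u_S(x)\le y(S)$$
*for every coalition $S$, every partition $\pi$ in which the players outside $S$ are singletons, and every equilibrium $x$ of $\Gamma_\pi$. In particular, the γ-core is non-empty under every selection of equilibria from the composite games.*

**Proof:** Put $y=\phi(V)$. Take $S$, $\pi$ and $x$ as in the statement. By Lemma 2(a), $x$ is restrained, so Lemma 5(b) supplies a number $t$.

If $t\le V$, then $u(x)\le\phi(t)\le y$.

If $t>V$, each $j\notin S$ plays a best reply, so $u_j(x)=\phi_j(t)\ge y_j$. Since total payoff is at most $V$,
$$u_S(x)\le V-\sum_{j\notin S}u_j(x)\le V-y(N\setminus S)=y(S).\qquad∎$$

The conclusion is stronger than membership of the γ-core. The deviators may split into several cartels, pool their proceeds and choose their favorite equilibrium, and they still cannot gain.

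**Theorem 2:** *Every regular aggregative game has a Pareto efficient profile $x^*$ with the following property. Let $S$ be a coalition, let $\pi$ be a partition in which the players outside $S$ are singletons, and let $x$ be an equilibrium without side payments for $\pi$. Then $u_i(x)\le u_i(x^*)$ for some $i\in S$.*

**Proof:** Call $t$ *attainable* if $\phi(t)\le u(x)$ for some profile $x$. The attainable set is non-empty and bounded above by Lemma 5(a), and it is closed by compactness. Let $t^*$ be its largest element. Let $x^*$ maximize total payoff subject to $u(x^*)\ge\phi(t^*)$. Then $x^*$ is Pareto efficient.

Suppose that $S$, $\pi$ and $x$ are as in the statement and that $u_i(x)>u_i(x^*)$ for all $i\in S$. The profile $x$ is restrained, so Lemma 5(b) supplies a number $t$. For $i\in S$ we have $\phi_i(t)\ge u_i(x)>\phi_i(t^*)$, and hence $t>t^*$.

By continuity, some $t'\in(t^*,t]$ satisfies $\phi_i(t')\le u_i(x)$ for all $i\in S$. For $j\notin S$ we have $\phi_j(t')\le\phi_j(t)=u_j(x)$. So $t'$ is attainable, contradicting the choice of $t^*$. ∎

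We can now answer the implementation question.

**Theorem 3:** *For a characteristic function form game $(N,v)$, the following are equivalent.*

*(a) The core of $v$ is non-empty.*

*(b) $v$ is virtually implementable by concave Cournot industries.*

*(c) $v$ is virtually implementable by Cournot industries.*

*Moreover, if some core allocation $y$ satisfies $y(S)>v(S)$ for all $S\ne N$, then a concave industry implements a partition function $w$ with $w^\gamma=v$ exactly.*

**Proof:** Suppose (a) holds, and let $y$ be in the core. Then
$$v=y+\sum_{S\ne N}\big(y(S)-v(S)\big)(-\mathbf 1_S).$$
The coefficients are non-negative, so (2) gives $v\in\overline{\mathcal C}$. This is (b), and (b) implies (c).

For (c) ⇒ (a), let an industry implement $w$. Payoffs are additive across markets and outputs are chosen separately, so an equilibrium of a composite game of the industry is an equilibrium in each market. By Lemma 1, Theorem 1 applies to each market. Adding the resulting vectors and the lump sums gives an element of the core of $w^\gamma$. If such functions $w$ converge to $v$, then $w^\gamma\to v$. Since balanced games form a closed set, (a) follows.

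Finally, we have shown that the convex set $\{w^\gamma:w\in\mathcal C\}$ has the set of balanced games as its closure. It therefore contains the interior of that set. A game satisfying the strict inequalities lies in this interior. ∎

For instance, the three-player majority game is superadditive and hence implementable by Chan's Theorem 2, but Cournot industries cannot approximate it. Conversely, they approximate every balanced game, however badly it violates superadditivity.

Theorem 3 also has a consequence for single markets. Suppose a weak homogeneous linear inequality in the zero-normalized values $v^\gamma(S)$ holds in every concave market. It survives sums and limits, so it holds in every balanced game. Thus balancedness accounts for all such inequalities.

With three firms we can allow externalities as well. Normalize every firm's worth at the finest partition to zero, and write
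$$f_j=v(\{j\},\pi_j),\qquad h_j=v(N\setminus\{j\},\pi_j),\qquad g=v(N,\{N\}).$$

**Theorem 4:** *A zero-normalized three-player partition function form game is virtually implementable by concave Cournot industries if and only if*
$$g\ge0,\qquad h_1+h_2+h_3\le2g,\qquad 0\le f_j\le g-h_j\quad(j=1,2,3). \tag{3}$$
*If all these inequalities are strict, a concave industry implements it exactly.*

**Proof:** A vector $y$ is in the γ-core exactly when $y(N)=g$ and $0\le y_j\le g-h_j$ for all $j$. Such a vector exists exactly when $g\ge0$, each $h_j\le g$, and $h_1+h_2+h_3\le2g$.

For a zero-normalized game in $\mathcal C$, the γ-core is non-empty by the proof of Theorem 3. Lemma 3 gives $f_j\ge0$. The grand coalition maximizes total profit, so $f_j+h_j\le g$. Zero-normalization is continuous and maps $\mathcal C$ into itself, so (3) is necessary for virtual implementability.

Conversely, assume (3) and take $y$ in the γ-core. Evaluating both sides at each block of each partition shows that
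$$v=y+\sum_{j=1}^3\Big[(f_j-y_j)^+\tau_j+\min(f_j,y_j)\,\rho_j+(y_j-f_j)^+(-\mathbf 1_{\{j\}})+\big(g-h_j-\max(f_j,y_j)\big)(-\mathbf 1_{N\setminus\{j\}})\Big].$$
All coefficients are non-negative, so $v\in\overline{\mathcal C}$ by Examples 1–3.

Thus $\overline{\mathcal C}$ consists of the games whose zero-normalizations satisfy (3). When the inequalities are strict, $v$ is interior to $\overline{\mathcal C}$ and therefore lies in $\mathcal C$. ∎

## 5. Discussion of Expectations and of the Scope of the Theorems

### 5.1 Expectations About Outsiders

The core of a game with externalities depends on what deviators expect the other players to do. Chan (2024) contrasts the γ-expectation with the δ-expectation that outsiders stay together. Bloch and van den Nouweland (2014) compare such rules axiomatically, and Lekeas and Stamatopoulos (2026) give conditions under which probabilistic expectations yield a non-empty core in symmetric games. Once firms may differ, only one fixed rule works in every concave market.

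**Definition 5: Expectation Rules**

An *expectation rule* $\mu$ gives each coalition $S$ a probability distribution $\mu_S$ over the partitions containing $S$, independently of the game. It induces the characteristic function $v^\mu(S)=\sum_\pi\mu_S(\pi)v(S,\pi)$. Under the *γ-rule*, every coalition is certain that all outsiders will be singletons.

**Theorem 5:** *Fix $N$ and an expectation rule $\mu$. The core of $v^\mu$ is non-empty for the partition function $v$ of every concave Cournot market if and only if $\mu$ is the γ-rule.*

**Proof:** Sufficiency follows from Lemma 1 and Theorem 1.

If $\mu$ is not the γ-rule, there are a coalition $S$ and distinct firms $i,i'\notin S$ that share a block with probability $\theta>0$ under $\mu_S$. Choose $j\in S$, and let $w$ be the game (1) of Example 2. Then $w^\mu(S)=-(1-\theta)$ and $w^\mu(N)=-1$. A singleton outside $S$ is never the block $J(\pi)$, so its worth is always zero. Hence
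$$w^\mu(S)+\sum_{l\notin S}w^\mu(\{l\})>w^\mu(N).$$
By Lemma 4, this strict inequality also holds for some concave industry with one market. Lump sums cancel from the two sides, so it holds for the market itself, whose core under $\mu$ is empty. ∎

### 5.2 Linear Cournot Competition and Other Applications

In the model of Chan (2024), $P(Q)=a-bQ$ and marginal costs satisfy $0<c_1<\dots<c_n<a$. At price $p$, a restrained firm produces at most $(p-c_i)^+/b$. It therefore earns at most $((p-c_i)^+)^2/b$, with equality if it plays a best reply. The proof of Theorem 1, with the price as the parameter of the path, gives the γ-core allocation
$$y_i=\frac{((\bar p-c_i)^+)^2}{b},\qquad\text{where}\qquad\sum_{i\in N}\big((\bar p-c_i)^+\big)^2=\frac{(a-c_1)^2}{4}.$$
Truncating the price at zero makes no difference, since equilibrium prices are positive.

This proves Chan's Proposition 2 without its interiority assumption. A separate proof is needed, because his Appendix B argues that $v^\gamma$ is convex, and this can fail. With three firms, $b=1$ and every $a-c_i$ close to one, two firms earn about $1/16$ each when separate and about $1/9$ together.

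Lemma 1 reaches beyond oligopoly. Taking $P_i=0$ gives pollution games with strictly concave benefits from emissions and smooth non-decreasing damages. The damages need not be convex, so tipping points are allowed. Taking $P_i$ to be a declining average product gives common-pool resource games with unequal users.

Theorems 1 and 2 also cover price competition among single-product firms under logit or CES demand with an outside good, constant positive marginal costs, and prices in $[c_i,\infty]$. With the usual change of variables, $x_i=\alpha_ie^{-p_i}$ or $x_i=\alpha_ip_i^{1-\sigma}$ for $\sigma>1$, profit is $F_i(x_i)/(1+x(N))$, where respectively
$$F_i(\xi)=\xi\big(\ln(\alpha_i/\xi)-c_i\big)\qquad\text{or}\qquad F_i(\xi)=\xi-c_i\xi(\xi/\alpha_i)^{1/(\sigma-1)}.$$
Each $F_i$ is non-negative and strictly concave on the feasible interval. So (A1) holds and payoffs are strictly quasi-concave in own actions. If $W_i(Z)$ is the best-reply payoff, then $\beta_i(Z)$ maximizes $F_i(\xi)-W_i(Z)\xi$. Since $W_i$ is non-increasing, $\beta_i$ is non-decreasing, and (A2) follows.

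### 5.3 The Role of the Assumptions

The slope bound in (A2) cannot be relaxed to allow $-1$. Consider $u_i=x_i(1-x_i-2x_j)$ on $[0,1]^2$, a game used by Chakrabarti, Gilles and Mallozzi (2024, Example 3.6) for a related core concept. Its best replies are $(\tfrac12-x_j)^+$. The equilibria $(\tfrac12,0)$ and $(0,\tfrac12)$ each give one player the whole maximal total of $\tfrac14$, so the conclusion of Theorem 1 fails.

Convexity of the technology matters even when equilibrium payoffs are unique. Let three firms choose outputs from $\{0,1,10\}$, at costs $0$, $0$ and $600$. Let $P$ be decreasing, with $P(Q)=111-Q$ for $Q\le11$, $P(12)=60$, and $0<P(Q)\le10$ for $Q\ge20$.

An independent firm never produces zero, and it produces one unit whenever its rivals produce at least two. A two-firm cartel answers an outside output of $1$ with $10$, and an outside output of $10$ with $2$. So the outsider produces one unit and the cartel earns $400$. The monopoly profit is $500$, attained at $Q=11$. Since $3\cdot400>2\cdot500$, the γ-core is empty.

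Finally, approximation cannot be dropped from Theorem 3(b). Suppose that competition among separate firms attains the monopoly profit of a concave industry. It then does so in each market. There, the equilibrium satisfies condition (4) of Appendix A both with $q_i$ and with $Q$ in place of $q(T)$. Subdifferentials are intervals, so the same outputs satisfy (4) for every partition, and the implemented game is additive. For $n\ge3$, the balanced game $-\mathbf 1_{\{1,2\}}$ therefore has no exact concave implementation.

## 6. Conclusion

With convex costs, independent markets and lump sums, a non-empty core is necessary and sufficient for a characteristic function form game to be virtually implementable by Cournot competition. Necessity comes from the fact that the payoffs of all free riders move together with the aggregate. Sufficiency comes from markets that impose a loss on one chosen coalition and almost no loss on any other.

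For games with externalities, Theorem 4 settles the case of three firms and concave demand. With four or more firms, Theorem 1 and Lemma 3 give necessary conditions, and we leave the full characterization open.

## Appendix A: Proof of Lemma 3

For fixed $Z$, the revenue $\xi P(\xi+Z)$ has the decreasing derivative $P(\xi+Z)+\xi P'(\xi+Z)$. So each block's payoff is concave in its own outputs. A game with compact convex strategy sets and continuous payoffs that are concave in own strategies has an equilibrium (Rosen, 1965, Theorem 1).

Let $\partial C_i$ be the subdifferential of $C_i$, extended by $+\infty$ outside $[0,\kappa_i]$. By concavity, $q$ is an equilibrium for $\pi$ exactly when
$$P(Q)+q(T)P'(Q)\in\partial C_i(q_i)\qquad\text{for all } i\in T\in\pi. \tag{4}$$

Let $q$ and $q'$ be equilibria for $\pi$ and $\pi'$, with totals $Q$ and $Q'$. Suppose $T\in\pi$ is contained in $T'\in\pi'$. We claim that
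$$Q'\ge Q\quad\text{implies}\quad q'(T)\le q(T). \tag{5}$$
Otherwise $q'(T')\ge q'(T)>q(T)$. Since $P'(Q')\le P'(Q)<0$, this gives
$$P(Q')+q'(T')P'(Q')<P(Q)+q(T)P'(Q).$$
By (4) and the monotonicity of subdifferentials, $q_i'\le q_i$ for all $i\in T$, a contradiction.

Now let $\pi'$ be equal to or coarser than $\pi$. If $Q'>Q$, summing (5) over $T\in\pi$ gives $Q'\le Q$, which is impossible. So $Q'\le Q$.

For a block $T$ of both partitions, (5) with the roles reversed then gives $q'(T)\ge q(T)$. Hence the rivals of $T$ produce weakly less at $q'$ than at $q$, and the best-reply profit of $T$ is weakly higher at $q'$. This proves the claim about mergers. Taking $\pi'=\pi$ and applying the result in both directions shows that block profits are unique. ∎

## Appendix B: Proof of Lemma 4

Choose $L>0$ so large that
$$\frac{Lk(T_j)}{m_j}>\frac{Lk(T_i)+n}{m_i} \tag{6}$$
for every partition $\pi$, every $j\in J(\pi)$ and every $i\notin J(\pi)$. Put $K=Lk(N)+n-1>0$. For $\eta>0$, define a concave market by
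$$\kappa_i=Lk_i+1,\qquad C_i(\xi)=(1-m_i)(\xi-Lk_i)^+,\qquad P_\eta(Q)=1-\eta Q-\frac{((Q-K)^+)^2}{2\eta}.$$
Total capacity is $K+1$. We use three properties of the subgradients of $C_i$: they are at most $1-m_i$ below capacity, at least $1-m_i$ above $Lk_i$, and non-negative at positive outputs.

Fix $\pi$. Let $q^\eta$ be an equilibrium with total $Q^\eta$, and put $s_\eta=-P_\eta'(Q^\eta)$.

For small $\eta$ we have $Q^\eta>K$. Otherwise the left side of (4) would be at least $1-2\eta K$, which exceeds every $1-m_i$. All firms would then produce at capacity, giving $Q^\eta=K+1$.

Some firm therefore produces at least $K/n$. Its subgradients are non-negative, so (4) gives $s_\eta K/n\le P_\eta(Q^\eta)\le1$. Since $s_\eta=\eta+(Q^\eta-K)/\eta$, it follows that
$$0<Q^\eta-K\le\eta n/K.$$
Thus $Q^\eta\to K$ and $P_\eta(Q^\eta)\to1$ as $\eta\to0$.

Pass to a sequence $\eta\to0$ along which $q^\eta\to q$ and $s_\eta\to s$. There are finitely many partitions, so one sequence serves for all of them. Subdifferentials have closed graphs, so
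$$q(N)=K\qquad\text{and}\qquad 1-s\,q(T_i)\in\partial C_i(q_i)\quad\text{for all } i.$$
Put $r_i=\kappa_i-q_i$. Then $r$ is a probability vector, and consequently $Lk_i\le q_i\le Lk_i+1$ for all $i$.

Suppose $r_i>0$ for some $i\notin J(\pi)$. Firm $i$ is below capacity, so $s\,q(T_i)/m_i\ge1$, and in particular $s>0$. For any $j\in J(\pi)$, inequality (6) now gives $s\,q(T_j)/m_j>1$. Thus $C_j$ has a subgradient below $1-m_j$ at $q_j$, which forces $q_j\le Lk_j$ and $r_j=1$. Then $r_i+r_j>1$, a contradiction. So $r$ is supported on $J(\pi)$.

Finally, the profit of firm $i$ converges to
$$q_i-C_i(q_i)=Lk_i+m_i-m_ir_i.$$
The lump sums $\ell_i=-(Lk_i+m_i)$ do not depend on $\pi$. With these lump sums, the implemented partition functions converge to (1). ∎
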